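# A counting proof of complete convergence for kernel density and hazard estimators from widely orthant dependent samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeblah and Benaissa state rates of complete convergence for kernel estimators of the density and the hazard function of a stationary widely orthant dependent (WOD) sequence. We give a short, self-contained proof of their six theorems. Dependence enters only once, when the definition of WOD is used to count tuples of observations in a half-line. No moment generating function or inequality of Bernstein or Hoeffding type is used. The results hold at points where the density is twice differentiable and, for the hazard, the survival function is positive. The kernel may be any bounded unimodal density with mean zero and finite variance. If the unknown density is bounded, bounded variation can replace unimodality.

**Keywords:** widely orthant dependent, kernel density estimator, hazard function, complete convergence, factorial moments.

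**Mathematics Subject Classification:** 60E15, 60F15, 62G07, 62G20.

## 1 Introduction

The hazard function describes the instantaneous risk of failure in reliability and survival analysis. A standard way to estimate it, going back to Watson and Leadbetter (1964), is to divide the kernel estimator of Rosenblatt (1956) and Parzen (1962) by the empirical survival function.

Throughout, $X_1,X_2,\dots$ have a common density $f$ and distribution function $F$. For a kernel $K$ and bandwidths $h_n>0$, put

$$\tilde f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad F_n(x)=\frac1n\sum_{i=1}^n\mathbb I(X_i<x).\tag{1.1}$$

The hazard function and its estimator are

$$H(x)=\frac{f(x)}{1-F(x)},\qquad \tilde H_n(x)=\frac{\tilde f_n(x)}{1-F_n(x)},\tag{1.2}$$

with $\tilde H_n(x)=0$, say, when $F_n(x)=1$.

We assume throughout that the sequence is WOD (Wang, Wang and Gao, 2013). That is, there are finite numbers $g(n)\ge1$ such that, for all $n$ and all real $x_1,\dots,x_n$,

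$$\mathbb P(X_1>x_1,\dots,X_n>x_n)\le g(n)\prod_{i=1}^n\mathbb P(X_i>x_i),\tag{1.3}$$

$$\mathbb P(X_1\le x_1,\dots,X_n\le x_n)\le g(n)\prod_{i=1}^n\mathbb P(X_i\le x_i).\tag{1.4}$$

Following Hsu and Robbins (1947), $Z_n\to0$ *completely* if $\sum_n\mathbb P(|Z_n|>\varepsilon)<\infty$ for every $\varepsilon>0$. We write $Z_n=O(c_n)$ *completely* if $\sum_n\mathbb P(|Z_n|>Cc_n)<\infty$ for some constant $C$.

Rates for kernel estimators from WOD samples appear in Li, Zhou and Liu (2018), who use a Bernstein-type inequality, and in Wang, Wu and Tang (2022). Zeblah and Benaissa derive an exponential inequality with moments of order $1+\alpha$ and apply it separately to $\tilde f_n$ and $F_n$. For truncated WOD data, El Alem, Guessoum and Tatachak (2026) split the summands into monotone parts and quote an inequality of Hoeffding type. For a different class, the $m$-LENQD sequences, Ba, Feng, Shi and Lyu (2026) obtain the uniform rate $h_n^{-1}\sqrt{\log n/n}+h_n^2$ from a quoted Bernstein inequality and a bound on $F_n-F$.

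For WOD variables the exponential method rests on a chain of facts. Monotone maps preserve the dependence, so expectations of products can be bounded. This bounds a moment generating function, whose parameter is then tuned.

The aim of this paper is to prove the theorems of Zeblah and Benaissa without that chain. A half-line containing too many observations contains far too many $k$-tuples of observations, and (1.3) and (1.4) directly bound the expected number of such tuples. This controls $\sup|F_n-F|$, and the rest is calculus.

Both devices used here are classical. Counting tuples to prove Chernoff bounds is due to Schmidt, Siegel and Srinivasan (1995), and our count is closest to that of Linial and Luria (2014). Bounding a kernel estimator through $\sup|F_n-F|$ goes back to Nadaraya (1965). Conditions like (2.1) below were used for Chernoff bounds by Panconesi and Srinivasan (1997), and for discrepancy bounds by Gnewuch and Hebbinghaus (2021). Our contribution is the short proof obtained by combining the two devices. We claim no priority for the rates.

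Section 2 contains three lemmas. Section 3 gives the theorems, first for the density and then for the hazard. We write

$$D_n=\sup_{y\in\mathbb R}|F_n(y)-F(y)|,\qquad L_n=\log(ng(n)),\qquad r_n=\sqrt{L_n/n}.$$

## 2 Some lemmas

The first lemma is the only place where the dependence assumption is used.

**Lemma 2.1.** *For all $n\ge1$ and $\varepsilon>0$,*

$$\mathbb P(D_n>2\varepsilon)\le 2n\,g(n)\,2^{-n\varepsilon^2}.$$

**Proof.** Since $D_n\le1$, we may assume $\varepsilon<1/2$. Let $J$ be a half-line $(-\infty,t]$ or $(t,\infty)$ with $q=\mathbb P(X_1\in J)>0$. Sending the unused thresholds to $-\infty$ in (1.3), or to $+\infty$ in (1.4), gives

$$\mathbb P(X_{i_1},\dots,X_{i_k}\in J)\le g(n)\,q^k\qquad\text{for distinct } i_1,\dots,i_k\le n.\tag{2.1}$$

Take $k=\lceil n\varepsilon\rceil$, and let $T$ be the number of ordered $k$-tuples of distinct indices whose observations all lie in $J$. Then $\mathbb ET\le g(n)(nq)^k$.

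Call $J$ *crowded* if it contains $N\ge n(q+2\varepsilon)$ of the $n$ observations. In that case, since $k-1<n\varepsilon$,

$$T=N(N-1)\cdots(N-k+1)\ge\big(n(q+\varepsilon)\big)^k.$$

Markov's inequality, $q\le1$, and $1+\varepsilon\ge2^\varepsilon$ on $[0,1]$ give

$$\mathbb P(J\text{ is crowded})\le g(n)\Big(\frac q{q+\varepsilon}\Big)^k\le g(n)(1+\varepsilon)^{-n\varepsilon}\le g(n)2^{-n\varepsilon^2}.\tag{2.2}$$

For each integer $j$ with $2n\varepsilon<j\le n$, fix a left and a right half-line of the above form with probability $j/n-2\varepsilon$. They exist because $F$ is continuous. If $|F_n(y)-F(y)|>2\varepsilon$, then one of $(-\infty,y)$ and $[y,\infty)$ contains some number $j$ of observations and has probability less than $j/n-2\varepsilon$. It lies inside the fixed half-line with the same direction and index $j$, which is therefore crowded. Summing (2.2) over the at most $2n$ fixed half-lines proves the lemma. $\square$

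The next lemma is Nadaraya's integration by parts.

**Lemma 2.2.** *Let $K$ be integrable, with finite total variation $V$. For every $x$ and $n$, almost surely,*

$$|\tilde f_n(x)-\mathbb E\tilde f_n(x)|\le VD_n/h_n.$$

**Proof.** There is a signed measure $\nu$ with $|\nu|(\mathbb R)\le V$ such that $K(u)=\nu((-\infty,u))$ outside a countable set. Almost surely, every $(x-X_i)/h_n$ avoids this set, and then

$$\tilde f_n(x)=\frac1{nh_n}\sum_{i=1}^n\int\mathbb I(X_i<x-h_nu)\,\nu(du)=\frac1{h_n}\int F_n(x-h_nu)\,\nu(du).$$

Taking expectations replaces $F_n$ by $F$. Subtracting the two identities gives the bound. $\square$

The last lemma is the usual bias estimate, with smoothness assumed at one point only.

**Lemma 2.3.** *Let $K$ be a probability density with mean zero and finite variance $\sigma^2$, and suppose that $f$ or $|u|^3K(u)$ is bounded. If $f''(x)$ exists, there is a constant $B$ such that, for all $n$,*

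$$|\mathbb E\tilde f_n(x)-f(x)|\le Bh_n^2.$$

**Proof.** Write $h=h_n$ and $R(t)=f(x-t)-f(x)+tf'(x)$. Taylor's formula gives $A,\eta>0$ with $|R(t)|\le At^2$ for $|t|\le\eta$. After enlarging $A$, we also have $|R(t)|\le At^2+f(x-t)$ for $|t|>\eta$. Hence

$$|\mathbb E\tilde f_n(x)-f(x)|=\Big|\int K(u)R(hu)\,du\Big|\le A\sigma^2h^2+\int_{|u|>\eta/h}K(u)f(x-hu)\,du.$$

The last integral is at most $h^2\eta^{-2}\sigma^2\sup f$. Since $\int f(x-hu)\,du=1/h$, it is also at most $h^2\eta^{-3}\sup_u|u|^3K(u)$. One of these two bounds is finite. $\square$

## 3 Main Results and Proofs

The assumptions on the kernel and the bandwidths are as follows.

- **(H₁)** $K$ is a probability density with $\int uK(u)\,du=0$ and $\int u^2K(u)\,du<\infty$.
- **(H₂)** $h_n\to0$.
- **(H₃)** $K$ has bounded variation, and $f$ or $|u|^3K(u)$ is bounded.

**Remark.** In place of (H₃), Zeblah and Benaissa require $K$ to be a bounded monotone density. No density is monotone on all of $\mathbb R$, so this has content only if it means monotone on an interval of support, or on each side of a mode. On either reading $K$ is bounded and unimodal, and then (H₁) implies (H₃) for every $f$. Indeed, the variation is at most $2\sup K$, and for large $|u|$,

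$$\tfrac18|u|^3K(u)\le\Big|\int_{u/2}^uv^2K(v)\,dv\Big|\le\sigma^2.$$

Their assumptions of strict stationarity, monotonicity of $h_n$, $nh_n\to\infty$, and boundedness and continuity of $f''$ are not imposed here.

**Theorem 3.1.** *Let $\{X_n\}$ be WOD with common density $f$, and assume (H₁)–(H₃). If $f''(x)$ exists, then*

$$|\tilde f_n(x)-f(x)|=O\big(r_n/h_n+h_n^2\big)\quad\text{completely}.$$

**Proof.** For $n\ge2$, take $\varepsilon=2r_n$ in Lemma 2.1. Since $4\log2>5/2$,

$$\mathbb P(D_n>4r_n)\le2\,(ng(n))^{1-4\log2}\le2n^{-3/2},\tag{3.1}$$

which is summable. Almost surely on the event $\{D_n\le4r_n\}$, Lemmas 2.2 and 2.3 give

$$|\tilde f_n(x)-f(x)|\le4Vr_n/h_n+Bh_n^2.\tag{3.2}$$

This proves the theorem. $\square$

To recover the rates of Zeblah and Benaissa, fix $p>1$ and $0<\alpha\le1$, and put

$$a=\frac\alpha{1+\alpha},\qquad\gamma=\frac{p(1+\alpha)-1}{p(1+\alpha)},\qquad\zeta_n=\frac{\log^\gamma n}{n^ah_n},\qquad\beta_n=\frac{\log^\gamma(ng(n))}{n^ah_n}.$$

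Their bandwidth condition is

$$h_n=O\big(n^{-a/3}\log^{\gamma/3}n\big),\qquad\text{equivalently}\qquad h_n^2=O(\zeta_n).\tag{3.3}$$

Parts (i), (ii) and (iii) below are their Theorems 3.1, 3.2 and 3.3.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following hold.*

1. *(i) If $g(n)=O(n^\delta)$ for some $\delta\ge0$ and (3.3) holds, then $|\tilde f_n(x)-f(x)|=O(\zeta_n)$ completely.*
2. *(ii) If $\beta_n\to0$ and (3.3) holds, then $|\tilde f_n(x)-f(x)|=O(\beta_n)$ completely.*
3. *(iii) If $\beta_n\to0$, then $\tilde f_n(x)-f(x)\to0$ completely.*

**Proof.** We have $a<\gamma$, and $L_n\ge1$ for $n\ge3$. Thus

$$r_n^{2a}=L_n^a/n^a\le L_n^\gamma/n^a=h_n\beta_n.$$

The right side tends to zero in all three cases, so $r_n\to0$. Since $2a\le1$, for large $n$ we have $r_n\le r_n^{2a}$, and hence

$$r_n/h_n+h_n^2\le\beta_n+h_n^2.\tag{3.4}$$

In case (i) the right side is $O(\zeta_n)$, by (3.3) and $L_n=O(\log n)$. In case (ii) it is $O(\beta_n)$, by (3.3) and $\zeta_n\le\beta_n$. In case (iii) it tends to zero. Now apply Theorem 3.1. $\square$

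The same event $\{D_n\le4r_n\}$ controls the hazard estimator. The next result contains Theorems 3.4, 3.5 and 3.6 of Zeblah and Benaissa, which concern points $x\le x_0$ with $F(x_0)<1$.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, let $F(x)<1$. If $r_n\to0$, then*

$$|\tilde H_n(x)-H(x)|=O\big(r_n/h_n+h_n^2\big)\quad\text{completely}.$$

*In particular, at such a point all three parts of Theorem 3.2 hold with $\tilde H_n(x)-H(x)$ in place of $\tilde f_n(x)-f(x)$.*

**Proof.** For large $n$, on the event $\{D_n\le4r_n\}$ we have $1-F_n(x)\ge(1-F(x))/2$. By (3.2), almost surely on this event,

$$|\tilde H_n(x)-H(x)|=\frac{\big|\tilde f_n(x)-f(x)+H(x)\big(F_n(x)-F(x)\big)\big|}{1-F_n(x)}\le\frac{2\big(4Vr_n/h_n+Bh_n^2+4H(x)r_n\big)}{1-F(x)}.$$

Since $r_n\le r_n/h_n$ for large $n$, the first assertion follows from (3.1). In each case of Theorem 3.2 we showed that $r_n\to0$, so (3.4) and the estimates after it give the second. $\square$

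## Conclusion

Under (H₁)–(H₃), the six theorems of Zeblah and Benaissa follow from the single estimate (3.1), which comes from counting tuples in half-lines. The parameters $p$ and $\alpha$ enter only in the final comparison of rates. Wide orthant dependence enters only through (2.1), with equal thresholds and one tuple size for each $n$.

## References

Ba, P., Feng, Z., Shi, J. and Lyu, Y. 2026. Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications, arXiv:2610.36496.

El Alem, M. K., Guessoum, Z. and Tatachak, A. 2026. On kernel mode estimation under RLT and WOD model, *Communications in Statistics – Theory and Methods* **55**(10): 2952–2970. arXiv:2412.07874.

Gnewuch, M. and Hebbinghaus, N. 2021. Discrepancy bounds for a class of negatively dependent random points including Latin hypercube samples, *Annals of Applied Probability* **31**(4): 1944–1965.

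Hsu, P. L. and Robbins, H. 1947. Complete convergence and the law of large numbers, *Proceedings of the National Academy of Sciences USA* **33**(2): 25–31.

Li, Y., Zhou, Y. and Liu, C. 2018. On the convergence rates of kernel estimator and hazard estimator for widely dependent samples, *Journal of Inequalities and Applications* **2018**: 71.

Linial, N. and Luria, Z. 2014. Chernoff's inequality – a very elementary proof, arXiv:1403.7739.

Nadaraya, E. A. 1965. On non-parametric estimates of density functions and regression curves, *Theory of Probability and Its Applications* **10**(1): 186–190.

Panconesi, A. and Srinivasan, A. 1997. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds, *SIAM Journal on Computing* **26**(2): 350–368.

Parzen, E. 1962. On estimation of a probability density function and mode, *Annals of Mathematical Statistics* **33**(3): 1065–1076.

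Rosenblatt, M. 1956. Remarks on some nonparametric estimates of a density function, *Annals of Mathematical Statistics* **27**(3): 832–837.

Schmidt, J. P., Siegel, A. and Srinivasan, A. 1995. Chernoff–Hoeffding bounds for applications with limited independence, *SIAM Journal on Discrete Mathematics* **8**(2): 223–250.

Wang, K., Wang, Y. and Gao, Q. 2013. Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate, *Methodology and Computing in Applied Probability* **15**(1): 109–124.

Wang, W., Wu, Q. and Tang, X. 2022. Kernel density estimation under widely orthant dependence, *Journal of University of Science and Technology of China* **52**(2): 2.

Watson, G. S. and Leadbetter, M. R. 1964. Hazard analysis I, *Biometrika* **51**: 175–184.

Zeblah, A. and Benaissa, S. (n.d.). New tail probability inequalities for widely orthant dependent random variables sequence, application to hazard estimator.
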